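# Kullback–Leibler oracle inequalities for clustering and variable selection with categorical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the penalized maximum likelihood estimator that selects both the number of components and the clustering variables of a multinomial mixture. Bontemps and Toussile (2013) bounded its Hellinger risk and left open an oracle inequality for its Kullback–Leibler risk. We prove such an inequality, with explicit constants, for every law of the data and under a weaker condition on the penalty. The leading constant is of order $\ln(1/\varepsilon)$, where $\varepsilon$ is the threshold on the frequencies. It does not depend on the number of variables, whereas the usual comparison of the two losses costs a factor equal to that number. With a penalty larger by logarithmic factors, the constant becomes $1+\eta$. For the part of the fit that determines the clusters, the irrelevant variables enter only through the logarithm of their number. A bound on the clustering error follows, which remains informative when there are many more variables than individuals.

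## 1 Introduction

This article concerns the clustering of $n$ individuals described by $L$ categorical variables. In the latent class model (Goodman, 1974), the population splits into $K$ groups within which the variables are independent. Often only a subset $S$ of the variables distinguishes the groups. Toussile and Gassiat (2009) proposed selecting $K$ and $S$ together by penalized likelihood.

Bontemps and Toussile (2013) analysed this procedure non-asymptotically, using Theorem 7.11 of Massart (2007), as Maugis and Michel (2011) had done for Gaussian mixtures. Let $D_m$ be the dimension of the model $\mathcal M_m$. For penalties at least of order $D_m\ln(nL)/n$, their main theorem states that the selected estimator $\widehat P$ satisfies
$$
\mathbb E\,\mathbf h^2(P_0,\widehat P)\le C\inf_m\{\mathbf{KL}(P_0,\mathcal M_m)+\mathbf{pen}(m)\},\tag{1}
$$
up to an optimization tolerance and a negligible remainder. Their criterion is aimed at the Kullback–Leibler risk, and they pose the problem of bounding that risk directly, with explicit constants. They also note that (1) does not readily give a classification result. In addition, $D_m\ge L$, so (1) is empty when $L\ge n$.

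The standard passage from Hellinger to Kullback–Leibler loss (Birgé and Massart, 1998) costs the logarithm of a density ratio. Here this logarithm is of order $L\ln(1/\varepsilon)$. No deterministic comparison can avoid the factor $L$: we have $\mathbf h^2\le2$, while two members of one model can be at divergence of order $L$. Related conditions on density ratios underlie the Kullback–Leibler bounds of Li and Barron (1999), Castellan (2003) and Rakhlin et al. (2005), and the refined comparisons of Grünwald and Mehta (2020) and Kaji (2026). The dimension-free comparison of Jia et al. (2023) for Gaussian mixtures requires means in a bounded ball.

We remove the factor $L$ for the estimator of Bontemps and Toussile itself. For illustration, take binary variables, a fixed $\varepsilon$, and data from the model $(K,S)$. The route just described bounds the Kullback–Leibler risk by a multiple of $L(L+K|S|)\ln(nL)/n$. We obtain
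$$
\frac{(L+K|S|)\ln n}{n}\quad\text{for the whole density},\qquad
\frac{|S|\,\big(K+\ln(eL/|S|)\big)\ln n}{n}\quad\text{for its clustering part}.
$$

Other estimators have other guarantees. Progressive mixtures (Yang and Barron, 1999; Catoni, 2004) achieve leading constant one and a remainder of order $D_m\ln n/n$, with no threshold. This is better than our bound for the whole density, but their output averages over all models and selects neither clusters nor variables. Compton et al. (2026) obtain optimal Kullback–Leibler rates for mixtures of known densities. The $\rho$-estimators of Baraud et al. (2017), applied to mixtures by Lecestre (2023), control the Hellinger loss, and Tang et al. (2026) treat latent class models in Frobenius and $\ell_1$ losses. To our knowledge, none of these works gives the bounds below for the selected likelihood fit.

Section 2 describes the models and the estimator. Section 3 states the main theorem and gives the main line of its proof. Section 4 applies it to clustering. The technical results are proved in the Appendices.

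## 2 Models and methods

### 2.1 Framework

We observe iid vectors $X_1,\dots,X_n$, $n\ge3$, with an arbitrary law $P_0$. Variable $l\le L$ has $A_l\ge2$ categories. There are two settings.

1. Each variable records one category. We put $\nu=1$.
2. Each variable records an unordered pair of categories, as in a diploid genotype. We put $\nu=2$.

In Case 2 we order each pair by an independent fair coin. This changes neither the likelihood ratios nor the divergences considered below. In both cases the sample space is then $\prod_l\{1,\dots,A_l\}^\nu$. We call its $\nu L$ coordinates *sites*. The sites of variable $l$ have a common marginal law $\mu_l$ under $P_0$.

Fix $0<\varepsilon\le1/\max_lA_l$. Let $\mathbb S_l$ be the set of probability vectors on $\{1,\dots,A_l\}$ whose entries are all at least $\varepsilon$. A *component* is a distribution
$$
p(x)=\prod_{l=1}^L\prod_{c=1}^\nu p_l(x^{l,c}),\qquad p_l\in\mathbb S_l .
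$$
For $m=(K,S)$, the model $\mathcal M_m$ consists of the mixtures $\sum_{j\le K}\pi_jp_j$ in which, for each $l\notin S$, all the $p_{j,l}$ equal a common vector $\beta_l$. The index $m$ ranges over $(1,\emptyset)$ and the pairs with $2\le K\le n$ and $S\ne\emptyset$. These are the thresholded models of Bontemps and Toussile (2013).

Put $d_S=\sum_{l\in S}(A_l-1)$ and $d=d_{\{1,\dots,L\}}$. The dimension of $\mathcal M_m$ is $D_m=d+(K-1)(1+d_S)$. We also use the *clustering dimension*
$$
V_m=(K-1)(1+d_S)+|S|\ln\frac{eL}{|S|},\qquad V_{(1,\emptyset)}=1 .
$$
It satisfies $1\le V_m\le D_m$ and $K(1+d_S)\le2V_m$.

We write $Pf$ for the integral of $f$ under $P$, and $P_n$ for the empirical measure. The losses are $\mathbf{KL}(P,Q)=P\ln(P/Q)$ and $\mathbf h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. For two components, let
$$
\mathbf H(p,q)=\sum_l\mathbf h^2(p_l,q_l).
$$
Then $\sqrt{\mathbf H}$ is a distance, and $\sum_x\sqrt{p(x)q(x)}\le e^{-\mathbf H(p,q)/2}$.

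### 2.2 Maximum likelihood estimation

The contrast $\gamma_n(P)=-P_n\ln P$ is the sum of a mixture term and one term for each $l\notin S$. The term for $l$ is minimized over $\mathbb S_l$ by a vector $\widehat\beta_l$ that depends only on the category counts. Let $\widehat P_m\in\mathcal M_m$ use these vectors and minimize $\gamma_n$ over $\mathcal M_m$ up to a tolerance $\rho\ge0$.

Let $\beta_l^\circ$ maximize $\mu_l\ln\beta$ over $\beta\in\mathbb S_l$. For $P\in\mathcal M_m$, let $P^\circ$ be obtained by replacing $\beta_l$ with $\beta_l^\circ$ for all $l\notin S$. Denote the set of these distributions by $\mathcal M_m^\circ$. The quantity $\mathbf{KL}(P_0,P^\circ)$ is the loss of $P$ minimized over the $\beta_l$. It measures the quality of the *clustering part* of $P$, which alone determines the posterior probabilities of the labels. The minimum $\mathbf{KL}(P_0,\mathcal M_m)$ is attained in $\mathcal M_m^\circ$.

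### 2.3 Model selection through penalization

Given a penalty function, let $\widehat m=(\widehat K,\widehat S)$ minimize $\gamma_n(\widehat P_m)+\mathbf{pen}(m)$. We write
$$
\widehat P=\widehat P_{\widehat m},\qquad \widehat P^\circ=\sum_{j\le\widehat K}\widehat\pi_j\widehat p_j .
$$
Individual $i$ receives a label $\widehat z_i$ maximizing $\widehat\pi_j\widehat p_j(X_i)$. This is also the maximum a posteriori label under $\widehat P$.

## 3 Non-asymptotic bounds for the Kullback–Leibler risk

### 3.1 Main result

**Theorem 1.** *Let $\omega=2+\ln(1/\varepsilon)$ and*
$$
\mathcal R=\min_m\{\mathbf{KL}(P_0,\mathcal M_m)+\mathbf{pen}(m)\}+\rho .
$$
*The following statements hold in Cases 1 and 2, for every $P_0$.*

*(a) If $\mathbf{pen}(m)\ge16\,V_m\ln n/n$ for all $m$, then*
$$
\mathbb E\,\mathbf{KL}(P_0,\widehat P^\circ)\le2700\,\omega\,\mathcal R
\qquad\text{and}\qquad
\mathbb E\,\mathbf h^2(P_0,\widehat P^\circ)\le3\,\mathcal R .
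$$

*(b) There is an absolute constant $\kappa$ such that, if $0<\eta\le1$ and $\mathbf{pen}(m)\ge\kappa\,\eta^{-3}\ln^4(nL/\varepsilon)\,V_m/n$ for all $m$, then*
$$
\mathbb E\,\mathbf{KL}(P_0,\widehat P^\circ)\le(1+\eta)\,\mathcal R .
$$

*(c) For any penalty,*
$$
\mathbb E\,\mathbf{KL}(P_0,\widehat P)\le\mathbb E\,\mathbf{KL}(P_0,\widehat P^\circ)+8\,\omega\,\frac{d\ln n}{n}.
$$

Several comments are in order.

- Since $D_m\ge\max(V_m,d)$, parts (a) and (c) give
$$
\mathbb E\,\mathbf{KL}(P_0,\widehat P)\le2701\,\omega\,\mathcal R\qquad\text{whenever }\ \mathbf{pen}(m)\ge16\,D_m\ln n/n.\tag{2}
$$
This covers the penalties of Bontemps and Toussile (2013, Theorem 1) as soon as their multiplicative constant is at least 32. Their side condition relating $L$ and $\max_lA_l$ is not needed. Likewise, with $D_m$ in place of $V_m$ in (b) and $\kappa\ge24$, the risk of $\widehat P$ is at most $(1+2\eta)\mathcal R$.

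- With $\varepsilon=1/(n\max_lA_l)$, thresholding increases the bias by at most $3L/n$. To see this, replace each frequency vector $\alpha$ by $(1-A_l\varepsilon)\alpha+\varepsilon\ge(1-1/n)\alpha$. Parts (b) and (c) therefore also compare $\widehat P$ with the unthresholded models.

- The dependence on $\varepsilon$ cannot be removed from (2). Take Case 1, binary variables, $\rho=0$, and let $P_0$ put mass $1/n$ on $(2,\dots,2)$ and the rest on $(1,\dots,1)$. With probability at least $1/4$ all observations equal $(1,\dots,1)$, and then $\widehat P=(1-\varepsilon,\varepsilon)^{\otimes L}$ whatever the penalty. Its loss is $L$ times the cross-entropy of $(1-\frac1n,\frac1n)$ relative to $(1-\varepsilon,\varepsilon)$, minus the entropy of $(1-\frac1n,\frac1n)$. Cross-entropy is at least entropy, so
$$
\mathbb E\,\mathbf{KL}(P_0,\widehat P)\ge\frac{L-1}{4n}\max\{\ln(1/\varepsilon),\ln n\}.
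$$
For $\varepsilon\le1/n$ and the smallest penalty in (2), $\mathcal R$ is of order at most $L\ln n/n$. The constant in (2) must thus grow linearly in $\ln(1/\varepsilon)$ as $\varepsilon\to0$. The example also shows that no threshold or penalty removes the factor $\ln n$ from the risk over the unthresholded models.

### 3.2 General tools

The first tool is a form of the coding inequality of Barron and Cover (1991); see also Zhang (2006).

**Lemma 1.** *Consider an iid sample from $P_0$ and a finite family of weights with $\sum_ae^{-x_a}\le1$. Let $\widehat a$ be any random index. If $\psi_a\ge0$ and $P_0\psi_a\le e^{c/n}$ for all $a$, then*
$$
\mathbb E\,nP_n\ln\psi_{\widehat a}\le\mathbb E\,x_{\widehat a}+c .
$$
*For any sets $F_a$ and any $0<\xi\le1$,*
$$
\mathbb E\,nP_0(F_{\widehat a})\le(1+\xi)\big(\mathbb E\,nP_n(F_{\widehat a})+\xi^{-1}\mathbb E\,x_{\widehat a}\big).
$$

*Proof.* Apply Jensen's inequality to $\mathbb E\sum_a\exp(nP_n\ln\psi_a-x_a)\le e^c$. For the second claim, take $\psi_a=e^{-\xi\mathbf 1_{F_a}}/P_0e^{-\xi\mathbf 1_{F_a}}$ and use $1-e^{-\xi}\ge\xi/(1+\xi)$. ∎

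Put $\overline V=\mathbb E\,V_{\widehat m}$. Since $\binom Ls\le(eL/s)^s$,
$$
\sum_me^{-V_m}\le e^{-1}+\sum_{s\ge1}\sum_{K\ge2}e^{-(K-1)(1+s)}\le1 .
$$
Suppose that each model $m'$ contributes at most $e^{yV_{m'}}$ indices and that $\widehat a$ is an index of $\widehat m$. For $c\le1$, we may then choose the weights so that
$$
\mathbb E\,x_{\widehat a}+c\le(y+2)\overline V.\tag{3}
$$
We also use the variational inequality
$$
P_0Y\le\mathbf{KL}(P_0,Q)+\ln Qe^Y.\tag{4}
$$

Let $\phi(y)=e^{-y}-1+y$. For two components $q,p$ and a weight $w\in[0,1]$, let
$$
\delta(q;w,p)=\mathbf H(q,p)+\ln(1/w).
$$
The upper bound on $\phi$ below goes back to Birgé and Massart (1998). Applying it site by site is what keeps $L$ out of the constants.

**Lemma 2.** *(i) For real $y$, $\ (y-1)_+\le\phi(y)\le(2+y_+)(1-e^{-y/2})^2$.*

*(ii) For $w>0$, $\ q\big[(q/(wp))^{1/\omega}\big]\le e^{4\delta(q;w,p)}$.*

### 3.3 Proof of Theorem 1

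Fix $m=(K,S)$ and a minimizer $Q^*=\sum_k\pi_k^*q_k\in\mathcal M_m^\circ$ of $\mathbf{KL}(P_0,\cdot)$, discarding its components of weight zero. Put
$$
\Lambda=\ln n,\quad b=\mathbf{KL}(P_0,Q^*),\quad T=n\big(b+\mathbf{pen}(m)+\rho\big),\quad B=60\,\omega\Lambda .
$$

Attach to each $X_i$ an auxiliary label $Z_i$, drawn from $\tau_k(x)=\pi_k^*q_k(x)/Q^*(x)$. We extend $P_0$, $Q^*$ and $P_n$ to pairs $(x,k)$ accordingly, so that $Q^*(x,k)=\pi_k^*q_k(x)$. The ratio $P_0/Q^*$ and the divergence $b$ are unchanged. Functions involving $1/P_0$ are evaluated only on the support of $P_0$.

For a mixture $P=\sum_j\pi_jp_j$, define
$$
\Gamma_P(x)=\ln\frac{Q^*(x)}{P(x)},\qquad
\delta_P(x,k)=\max\Big\{\delta(q_k;\pi_j,p_j):\ \pi_jp_j(x)\ge\frac{P(x)}{2n}\Big\}.
$$
We write $\Gamma$ and $\widehat\delta$ for these functions when $P=\widehat P^\circ$.

The first step eliminates the irrelevant variables. Lemmas 2 and 3 and Propositions 1 and 2 are proved in Appendix B.

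**Lemma 3.** *For any penalty, part (c) of Theorem 1 holds, and*
$$
\mathbb E\,nP_n\Gamma\le n\big(\mathbf{pen}(m)+\rho\big)-n\,\mathbb E\,\mathbf{pen}(\widehat m)+3\Lambda V_m .
$$

Part (b) is proved in Appendix C. For the rest of this section, the penalty is as in part (a). The next result controls the fit on the sample.

**Proposition 1.** *We have $\Lambda\overline V\le T/2$ and*
$$
\mathbb E\,n\mathbf h^2(P_0,\widehat P^\circ)\le3T,\qquad
\mathbb E\,nP_n(\Gamma-2)_+\le2T,\qquad
\mathbb E\,nP_n(\widehat\delta-14\Lambda)_+\le4T .
$$

It remains to control $\Gamma$ on unseen data. Values above $B$ are charged to whole components of $Q^*$ that the fit has missed. A similar charging argument is used for sampled $k$-median clustering (Czumaj and Sohler, 2007).

**Proposition 2.** $\ \mathbb E\,nP_0(\Gamma-B)_+\le34\,\omega T$.

Below $B$, a single net would cost $B$ times its entropy, and hence an extra logarithm. The following result, proved in Appendix A, shows that near level $B$ a bounded entropy per parameter suffices.

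**Proposition 3** (Entropy of level sets). *Let $V_{m'}\le n$ and $\omega\le t\le B$. There are deterministic families $\mathcal F$ and $\mathcal N$ of sets of pairs $(x,k)$ with*
$$
\ln|\mathcal F|\le\big(12+2\ln(B/t)\big)V_{m'},\qquad\ln|\mathcal N|\le10\Lambda V_{m'},\qquad\max_{N\in\mathcal N}Q^*(N)\le n^{-2},
$$
*such that every $P\in\mathcal M_{m'}^\circ$ admits $F\in\mathcal F$ and $N\in\mathcal N$ with*
$$
\{\Gamma_P>6t\}\subset F\cup N,\qquad F\subset\{\Gamma_P>t\}\cup\{\delta_P>15\Lambda\}\cup N .
$$

We now assemble these results. Fix $t\in[\omega,B]$. Let $\widehat F$ and $\widehat N$ be the sets attached to $\widehat P^\circ$, and take both empty if $V_{\widehat m}>n$. In either case,
$$
nP_0(\Gamma>6t)\le nP_0(\widehat F)+nP_0(\widehat N)+V_{\widehat m}.
$$
Each $N\in\mathcal N$ satisfies $Q^*e^{\Lambda\mathbf 1_N}\le1+1/n$, so (4) gives $nP_0(\widehat N)\le(nb+1)/\Lambda\le T/\Lambda$. Lemma 1, with $\psi=e^{\Lambda\mathbf 1_N}Q^*/P_0$ and (3), gives
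$$
\Lambda\,\mathbb E\,nP_n(\widehat N)\le nb+12\Lambda\overline V\le7T .
$$
Proposition 1 gives $\mathbb E\,nP_n(\widehat\delta>15\Lambda)\le4T/\Lambda$. Applying the second part of Lemma 1 to $\widehat F$ with $\xi=1$, we obtain
$$
\mathbb E\,nP_0(\Gamma>6t)\le2\,\mathbb E\,nP_n(\Gamma>t)+\frac T\Lambda\Big(38+2\ln\frac Bt\Big).
$$
Integrate over $t\in[\omega,B/6]$. Since $\omega\ge2+\ln2$, Proposition 1 yields
$$
\mathbb E\int_{6\omega}^BnP_0(\Gamma>u)\,du\le24T+(40+2\ln6)\frac{BT}\Lambda\le2625\,\omega T.\tag{5}
$$

Finally, let $\ell=\ln(P_0/\widehat P^\circ)$. Then
$$
\mathbf{KL}(P_0,\widehat P^\circ)=P_0\phi(\ell)+1-P_0e^{-\ell},\qquad
\mathbf h^2(P_0,\widehat P^\circ)=P_0(1-e^{-\ell/2})^2+1-P_0e^{-\ell}.
$$
As $\phi$ is 1-Lipschitz on $\mathbb R_+$, Lemma 2(i) gives $\mathbf{KL}\le(2+u)\mathbf h^2+P_0(\ell-u)_+$ for every $u\ge0$. It also gives $P_0(\ln(P_0/Q^*)-1)_+\le b$. Taking $u=6\omega+1$, we get
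$$
\mathbf{KL}(P_0,\widehat P^\circ)\le8\omega\,\mathbf h^2(P_0,\widehat P^\circ)+b+\int_{6\omega}^BP_0(\Gamma>u)\,du+P_0(\Gamma-B)_+ .
$$
By (5) and Propositions 1 and 2, the expectation is at most $(24+1+2625+34)\,\omega T/n$. Minimizing over $m$ proves part (a). ∎

## 4 Application to clustering

The last bound of Proposition 1 concerns individuals, and it gives a classification result.

**Corollary 1.** *Suppose that $P_0=\sum_k\pi_k^*q_k\in\mathcal M_m$, with true labels $Z_i$, and that the penalty is as in Theorem 1(a). Then*
$$
\mathbb E\,\frac1n\sum_{i=1}^n\big(\mathbf H(q_{Z_i},\widehat p_{\widehat z_i})-14\ln n\big)_+\le4\big(\mathbf{pen}(m)+\rho\big).
$$
*Suppose also that $\mathbf H(q_k,q_{k'})\ge\Delta\ge448\ln n$ for all $k\ne k'$. Then there is a random set $I$ of individuals with*
$$
\mathbb E\Big(1-\frac{|I|}n\Big)\le\frac{128\,(\mathbf{pen}(m)+\rho)}\Delta
$$
*such that, for all $i,i'\in I$, we have $Z_i=Z_{i'}$ if and only if $\mathbf H(\widehat p_{\widehat z_i},\widehat p_{\widehat z_{i'}})<\Delta/4$.*

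*Proof.* Take $Q^*=P_0$, so that the auxiliary labels can be taken to be the true ones. We have $\mathbf H(q_{Z_i},\widehat p_{\widehat z_i})\le\widehat\delta(X_i,Z_i)$, so the first claim follows from Proposition 1. Let $I=\{i:\mathbf H(q_{Z_i},\widehat p_{\widehat z_i})<\Delta/16\}$. Each $i\notin I$ contributes at least $\Delta/32$ to the sum. The triangle inequality for $\sqrt{\mathbf H}$ gives the equivalence. ∎

The distance between two fitted components involves only the variables in $\widehat S$, so it is observable. On $I$, fitted clusters never mix populations, and merging close clusters recovers the true partition. No lower bound on the proportions $\pi_k^*$ is assumed.

For example, take binary variables, $\rho=0$, the smallest admissible penalty, and $\Delta$ of order $|S|$. The expected number of exceptional individuals is then $O\big((K+\ln(eL/|S|))\ln n\big)$, even if $|S|$ exceeds $n$. Lyu and Gu (2025) obtain exponentially small error rates for a spectral method with likelihood refinement, under additional assumptions. Corollary 1 is less precise, but it applies to the procedure that itself selects $K$ and $S$.

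## 5 Conclusion

Penalized likelihood in latent class models satisfies an oracle inequality in the Kullback–Leibler risk, with a leading constant free of the number of variables. The clustering part of the fit pays only a logarithmic price for the irrelevant variables.

Two limitations remain. The constants are too large for practical calibration of the penalty. Also, part (a) has the factor $\ln(1/\varepsilon)$ in its constant, while part (b) has extra logarithms in its penalty. We do not know whether an absolute constant can be combined with a penalty of order $D_m\ln(nL/\varepsilon)/n$.

## Appendix A. Entropy of level sets

*Proof of Proposition 3.* If $m'=(1,\emptyset)$, the model $\mathcal M_{m'}^\circ$ has a single element $P$. Take $F=\{\Gamma_P>t\}$ and $N=\emptyset$. From now on, $m'=(K',S')$ with $K'\ge2$, and $d'=d_{S'}$.

*Groups.* An *atom* is a function $a=wp$, where $w\in[0,1]$ and $p$ is a component with $p_l=\beta_l^\circ$ for $l\notin S'$. It is *near* $k$ if $\delta(q_k;w,p)\le15\Lambda$, and *active* if it is near some $k$.

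If $|S'|\le\Lambda$, put all active atoms in one group. Otherwise, group them according to the smallest $k$ to which they are near. In both cases there are at most $e^{|S'|}$ groups, and two components from the same group satisfy $\mathbf H\le60\Lambda$.

For a group $G$, let $I_G$ be the set of $k$ to which some atom of $G$ is near. The triangle inequality gives
$$
\delta(q_k;w,p)\le135\Lambda+15\Lambda=150\Lambda\qquad\text{for all }k\in I_G,\ wp\in G.\tag{6}
$$

*Two nets.* The functions $\ln a$, $a\in G$, lie in an affine space of dimension at most $1+d'$. In a normed space of that dimension, a set of diameter $R$ contains an $s$-net of cardinality at most $(1+2R/s)^{1+d'}$. We apply this to two norms.

In the supremum norm, the diameter is at most $15\Lambda+2\omega|S'|\le5\omega n$. Choose an $\omega$-net of cardinality at most $(11n)^{1+d'}$.

The second norm is $\|f\|_G=\max_{k\in I_G}(q_k|f|^r)^{1/r}$, with $r=3\Lambda$. For $a\in G$ and $k\in I_G$, let $Y=|\ln(q_k/a)|/\omega$. Jensen's inequality gives $q_k[(a/q_k)^{1/\omega}]\le1$. Together with Lemma 2(ii) and (6), this yields
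$$
q_ke^Y\le1+e^{600\Lambda}\le e^{601\Lambda}.
$$
Since $y_+^r\le(r/e)^re^y$, we get $(q_kY^r)^{1/r}\le601\Lambda+r/e\le603\Lambda$. The diameter in $\|\cdot\|_G$ is therefore at most $1206\,\omega\Lambda\le21B$. Choose a $(t/e)$-net of cardinality at most $(116B/t)^{1+d'}$.

For $a\in G$, let $a'$ be a closest point of the first net to $a$, and $a''$ a closest point of the second net to $a'$. Distances are between logarithms, and ties are broken by a fixed rule.

*The sets.* Let $P=\sum_{j\le K'}a_j$. Let $J(k)$ be the set of $j$ such that $a_j$ is active and its group $G$ has $k\in I_G$. Define
$$
F=\Big\{(x,k):\sum_{j\in J(k)}a_j''(x)<e^{-4t}Q^*(x)\Big\},
$$
$$
N=\big\{(x,k):\ |\ln(a_j'/a_j'')(x)|>t\ \text{ for some }j\in J(k)\big\}.
$$
Markov's inequality under each $q_k$ gives $Q^*(N)\le K'e^{-r}\le n^{-2}$.

The set $F$ is determined by recording, for each $j$, either that $a_j$ is inactive, or its group and $a_j''$. This leaves at most $(116eB/t)^{1+d'}$ choices for each $j$. In the same way, $N$ is determined by at most $(11en)^{1+d'}$ choices for each $j$. The cardinality bounds follow from $K'(1+d')\le2V_{m'}$.

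Outside $N$, the ratio $a_j/a_j''$ lies between $e^{-2t}$ and $e^{2t}$ for all $j\in J(k)$, because $\omega\le t$. If $\Gamma_P>6t$, then $\sum_{J(k)}a_j''\le e^{2t}P<e^{-4t}Q^*$. This is the first inclusion.

For the second, let $(x,k)\in F\setminus N$ with $\delta_P(x,k)\le15\Lambda$. Every $j$ with $a_j(x)\ge P(x)/(2n)$ belongs to $J(k)$, and the other terms sum to at most $P(x)/2$. Hence
$$
P(x)\le2\sum_{j\in J(k)}a_j(x)<2e^{-2t}Q^*(x),
$$
and $\Gamma_P(x)>2t-\ln2>t$. ∎

## Appendix B. Establishing the penalty

*Proof of Lemma 2.* (i) The lower bound is immediate. Put $r=e^{-y/2}$. For $r\ge1$, the upper bound is equivalent to $\ln r\ge(r-1)-(r-1)^2/2$. For $r<1$, it is equivalent to $2r(2-r)\ln(1/r)\le(1-r)(3-r)$. This follows from $\ln(1/r)\le(1-r)/\sqrt r$ and
$$
3-r-2\sqrt r(2-r)=(1-\sqrt r)^2(3+2\sqrt r)\ge0 .
$$

(ii) Let $f=\ln(q_l/p_l)\le\omega-2$. We have $|f|\le(2+f_+)|1-e^{-f/2}|$, and $e^y-1-y\le y^2$ for $y\le1$. Since $q_lf=q_l\phi(f)$, part (i) gives
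$$
q_le^{f/\omega}\le1+\omega^{-1}q_l\phi(f)+\omega^{-2}q_lf^2\le1+2\mathbf h^2(q_l,p_l).
$$
Multiply over the sites, and use $\nu\le2$ and $w^{-1/\omega}\le w^{-4}$. ∎

*Proof of Lemma 3.* Let $g_l=\sum_{i,c}\ln(\widehat\beta_l/\beta_l^\circ)(X_i^{l,c})\ge0$. Compare $\widehat P$ with the member of $\mathcal M_m$ obtained from $Q^*$ by inserting $\widehat\beta_l$ for $l\notin S$. The definition of $\widehat m$ gives
$$
nP_n\Gamma\le n\big(\mathbf{pen}(m)-\mathbf{pen}(\widehat m)+\rho\big)+\sum_{l\notin\widehat S}g_l-\sum_{l\notin S}g_l .
$$
The difference of the last two sums is at most $\sum_{l\in S}g_l$.

Since $\mathbb S_l$ is convex, $\mu_l(\beta/\beta_l^\circ)\le1$ for all $\beta\in\mathbb S_l$. Bound $g_l$ by maximizing over $\beta$ separately at each site. Each maximizer takes at most $(n+1)^{A_l-1}$ values. Lemma 1 thus gives $\mathbb E\,g_l\le\nu(A_l-1)\ln(n+1)\le3\Lambda(A_l-1)$. As $d_S\le V_m$, the stated inequality follows.

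For part (c), let $f_l=\ln(\beta_l^\circ/\widehat\beta_l)$ and $z_l=\mu_le^{-f_l/2}$. Then $\mu_lf_l\ge0$ and
$$
\mathbf{KL}(P_0,\widehat P)-\mathbf{KL}(P_0,\widehat P^\circ)=\nu\sum_{l\notin\widehat S}\mu_lf_l\le2\sum_l\mu_lf_l .
$$
Lemma 2(i) and $\mu_le^{-f_l}\le1$ give
$$
\mu_lf_l=\mu_l\phi(f_l)+1-\mu_le^{-f_l}\le2\omega(1-z_l).
$$
The vector $\widehat\beta_l$ takes at most $(2n+1)^{A_l-1}$ values. For each of them, the function $\psi=z_l^{-1}\prod_ce^{-f_l(x^{l,c})/(2\nu)}$ has mean at most one, by the Cauchy–Schwarz inequality when $\nu=2$. For the observed value, $P_n\ln\psi\ge-\ln z_l\ge1-z_l$. Lemma 1 gives $\mathbb E\,n(1-z_l)\le2\Lambda(A_l-1)$. Summing over $l$ proves (c). ∎

*Proof of Proposition 1.* Let $\alpha$ be a probability vector of length $A$. Round $n\alpha(a)$ up to an integer for each $a<A$, choose the last entry so that the total is $n+A-1$, and normalize. The result $\bar\alpha$ takes at most $(n+1)^{A-1}$ values and satisfies $\alpha\le e^{(A-1)/n}\bar\alpha$.

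Apply this rounding to the proportions of $\widehat P^\circ$ and to its frequency vectors on $\widehat S$. With $\zeta=2V_{\widehat m}/n$, we obtain a mixture $\bar P=\sum_j\bar\pi_j\bar p_j$ such that
$$
\widehat P^\circ\le e^\zeta\bar P,\qquad\widehat p_j\le e^\zeta\bar p_j,\qquad\mathbf h^2(\widehat P^\circ,\bar P)\le\zeta,\qquad\mathbf H(\widehat p_j,\bar p_j)\le\zeta .
$$
The last two bounds use $\mathbf h^2\le\mathbf{KL}$. In model $m'$ there are at most $e^{yV_{m'}}$ rounded mixtures, where $y=2\ln(n+1)$. Note that $2(y+4)\le13\Lambda$. Put $\Xi=\mathbb E\,nP_n\Gamma+13\Lambda\overline V$. We apply Lemma 1 and (3) to three families of functions.

First take $\psi=\sqrt{\bar P/P_0}\,e^{\mathbf h^2(P_0,\bar P)/2}$, which has mean at most one. Using $\mathbf h^2(P_0,\widehat P^\circ)\le2\mathbf h^2(P_0,\bar P)+2\zeta$, we get
$$
\tfrac12\,\mathbb E\,n\mathbf h^2(P_0,\widehat P^\circ)\le nb+\Xi.\tag{7}
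$$

Next take $\psi=(Q^*+\bar P)/(2P_0)$. It has mean at most one, and
$$
\psi\ge e^{-\zeta}\,\frac{Q^*}{P_0}\,e^{-\Gamma/2}\cosh(\Gamma/2).
$$
Since $2\ln\cosh(\Gamma/2)\ge(\Gamma-2)_+$, we get
$$
\mathbb E\,nP_n(\Gamma-2)_+\le2nb+\Xi.\tag{8}
$$

Finally take $\psi=\Psi Q^*/P_0$, where
$$
\Psi(x,k)=\sqrt{\frac{\bar P(x)}{Q^*(x)}}+n^{-5/2}\sum_je^{\mathbf H(q_k,\bar p_j)/2}\sqrt{\frac{\bar p_j(x)}{\pi_k^*q_k(x)}} .
$$
Then $P_0\psi\le Q^*\Psi\le1+n^{-5/2}\widehat K\sum_k\sqrt{\pi_k^*}\le1+1/n$.

The first term of $\Psi$ is at least $e^{-\Gamma/2-\zeta}$. For the index $j$ attaining $\widehat\delta(x,k)$, we have
$$
\bar p_j(x)\ge\frac{e^{-\zeta}\widehat P^\circ(x)}{2n\widehat\pi_j},\qquad
\mathbf H(q_k,\bar p_j)\ge\tfrac12\mathbf H(q_k,\widehat p_j)-\zeta,\qquad
\pi_k^*q_k(x)\le Q^*(x).
$$
The corresponding term of $\Psi$ is thus at least $\exp\{-\Gamma/2-\zeta+(\widehat\delta-14\Lambda)/4\}$. It follows that $\ln\Psi\ge-\Gamma/2-\zeta+(\widehat\delta-14\Lambda)_+/4$, and
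$$
\mathbb E\,nP_n(\widehat\delta-14\Lambda)_+\le4nb+2\Xi.\tag{9}
$$

Lemma 3 and the condition on the penalty give $\Xi+3\Lambda\overline V\le1.2\,n(\mathbf{pen}(m)+\rho)$. By (7), $nb+\Xi\ge0$, so $\Lambda\overline V\le0.4\,T$. The other three claims follow from (7)–(9). ∎

*Proof of Proposition 2.* For each $k$, let $j(k)$ minimize $\delta(q_k;\widehat\pi_j,\widehat p_j)$ over $j$. Call the minimum $s_k$, and put $e_k=(s_k-14\Lambda)_+$. Define
$$
Y(x,k)=\Big(\frac1\omega\ln\frac{q_k(x)}{\widehat\pi_{j(k)}\widehat p_{j(k)}(x)}-4s_k-\Lambda\Big)_+,\qquad
Y'(x,k)=\Big(\ln\frac{\pi_k^*}{\tau_k(x)}-\Lambda\Big)_+ .
$$
Lemma 2(ii) gives $Q^*e^Y\le1+1/n$, so $P_0Y\le b+1/n$ by (4). Since $P_0(\pi_k^*/\tau_k)=1$, we also have $P_0Y'\le1/n$. Because $Q^*/q_k=\pi_k^*/\tau_k$,
$$
\Gamma(x)\le\Lambda+Y'+\omega(57\Lambda+4e_k+Y)\le B+Y'+\omega Y+4\omega e_k.\tag{10}
$$

Let $n_k$ be the number of labels equal to $k$, and $\lambda_k=\mathbb E\,n_k$. The $q_k$ differ only on $S$, so the numbers $e_k$ differ from one another by at most $2|S|$. Subtracting their minimum and using $\sum_k\lambda_k=\sum_kn_k$, we get
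$$
\sum_k\lambda_ke_k\le2\sum_kn_ke_k+2|S|\sum_k(\lambda_k-2n_k)_+ .
$$
The binomial Laplace transform gives $\mathbb E(\lambda_k-2n_k)_+\le\mathbb E\,e^{\lambda_k/2-n_k}\le1$. Moreover $s_k\le\widehat\delta(x,k)$ for every $x$. Proposition 1 therefore yields
$$
\mathbb E\sum_k\lambda_ke_k\le8T+2K|S|\le8.25\,T .
$$
By (10), $\mathbb E\,nP_0(\Gamma-B)_+\le1+\omega(nb+1)+33\,\omega T\le34\,\omega T$. ∎

## Appendix C. A leading constant close to one

We prove Theorem 1(b). A loss of size $t$ will be evaluated on a random fraction of order $1/t$ of the sites, up to logarithms. This adapts Maurey's sampling method, as used for margin bounds by Schapire et al. (1998).

Keep the notation of Section 3.3. Put $M=\ln(nL/\varepsilon)$, so that $e^M\ge2nL$. Fix $0<\xi\le1/10$, and let $\mathcal D=\xi^{-3}M^4\overline V/n$. The letter $C$ denotes absolute constants. Sites are now indexed by $c$, and $\widehat J$ is the set of sites of the variables in $\widehat S$.

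**Step 1: discretization.** If $\widehat K=1$, put $\widetilde P=\widehat P^\circ$. Otherwise, delete the terms of $\widehat P^\circ$ with $\widehat\pi_j<\varepsilon^{|\widehat J|}n^{-2}$. Since $\widehat p_j\le\varepsilon^{-|\widehat J|}\widehat P^\circ$, this removes at most a fraction $1/n$ of $\widehat P^\circ$ at each point. In each remaining term, absorb the weight by multiplying the factor of every site in $\widehat J$ by $\widehat\pi_j^{1/|\widehat J|}$. Then round the logarithms of these factors down to multiples of $1/(nL)$. We obtain
$$
\widetilde P=\sum_ju_j,\qquad u_j(x)=\prod_cu_{j,c}(x_c),\qquad\widetilde P\le\widehat P^\circ\le e^{4/n}\widetilde P .
$$
Each $u_{j,c}$ has mass at most one and entries at least $e^{-3M}$. Outside $\widehat J$ it is one of the fixed vectors $\beta_l^\circ$. On $\widehat J$ there are at most $8V_{\widehat m}$ entries in all, each taken from a fixed set of at most $e^{3M}$ values.

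For a fixed set $J$ of sites, consider the array of the $u_{j,c}$ with $c\in J\cap\widehat J$, its columns labelled by their sites. Give the empty array the weight $x=1/(nL)$. Give any other array the weight $5M$ times its number of entries. An array has at most $n$ rows and at least two entries per column, so
$$
\sum e^{-x}\le e^{-1/(nL)}+n\sum_{s\ge1}(2Le^{-4M})^s\le1 .
$$
When $J$ contains all sites, $\mathbb E\,x\le CM\overline V$.

**Step 2: auxiliary bounds.** Let $\ell=\ln(P_0/\widetilde P)$ and $\ell_j=\ln(P_0/u_j)$. Then $\ell\le6ML$ and $\ell\le\min_j\ell_j\le\ell+\ln n$. Put $\mathcal K=\mathbb E\,P_0\ell$ and $\mathcal E=\mathbb E\,P_n\ell$. Lemma 2(i), and Lemma 1 with $\psi=(1+e^{-\ell})/2$, give
$$
P_0(\ell-2)_+\le P_0\phi(\ell)\le P_0\ell,\qquad\mathbb E\,P_n(\ell-2)_+\le\mathcal E+C\mathcal D.\tag{11}
$$

At a pair $(x,k)$, define
$$
v_{kj}=\prod_c\frac{q_{k,c}+u_{j,c}}2,\qquad U=\ln\frac{P_0}{q_k},\qquad W=\max_j\ln\frac{v_{kj}}{P_0},\qquad G=(U+2W-8M)_+ .
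$$
The function $U=\ln(P_0/Q^*)+\ln(\pi_k^*/\tau_k)$ is deterministic. As in Appendix B, $P_0(U-1-\Lambda)_+\le b+1/n$. Each $v_{kj}$ has mass at most one, so $P_0e^W\le n^2$. The function $\exp\{(W-3\Lambda)_+\}$ therefore has mean at most $1+1/n$. Jensen's inequality and Lemma 1 give
$$
\mathbb E\,P_0G+\mathbb E\,P_nG\le2b+C\mathcal D.\tag{12}
$$

Let $f_{j,c}=\ln(q_{k,c}/u_{j,c})(x_c)$. Then $\ell_j=U+\sum_cf_{j,c}$ and $|f_{j,c}|\le3M$. Moreover,
$$
2\sum_c\ln\cosh(f_{j,c}/2)=\ln\frac{v_{kj}^2}{q_ku_j}\le\ell_j+G+8M .
$$
Since $f^2\le CM\ln\cosh(f/2)$ for $|f|\le3M$, it follows that
$$
\sum_cf_{j,c}^2\le CM(\ell_j+G+8M).\tag{13}
$$

**Step 3: large losses.** Let $B'=C_1M^2/\xi^2$, where $C_1\ge8$ is a large absolute constant. For $t\ge B'$, draw $J$ independently of the data, keeping each site independently with probability $\theta=B'/t$. Put
$$
\widetilde\ell_j=U+\theta^{-1}\sum_{c\in J}f_{j,c},\qquad\widetilde\ell=\min_j\widetilde\ell_j .
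$$
Fix the data and $(x,k)$. By Bernstein's inequality, with probability at least $1-2ne^{-3M}$, all $j$ satisfy
$$
|\widetilde\ell_j-\ell_j|\le\Big(\frac{6M}\theta\sum_cf_{j,c}^2\Big)^{1/2}+\frac{3M^2}\theta\le\xi(\ell_j+G+2t).
$$
The second inequality uses (13), the arithmetic–geometric mean inequality and the choice of $C_1$. On this event,
$$
(1-\xi)\ell-\xi(G+2t)\le\widetilde\ell\le(1+\xi)\ell+\xi(G+3t).
$$
Hence $\ell^->t$ implies $\widetilde\ell>t$, which in turn implies $\ell^+>t$, where
$$
\ell^-=\frac{(1-\xi)\ell-\xi G}{1+2\xi},\qquad\ell^+=\frac{(1+\xi)\ell+\xi G}{1-3\xi}.
$$

Given $J$, the set $\{\widetilde\ell>t\}$ is determined by the array of Step 1. The expected weight of this array is at most $1/(nL)+40M\theta\overline V$. Applying the second part of Lemma 1 conditionally on $J$, we obtain
$$
\mathbb E\,P_0(\ell^->t)\le(1+\xi)\,\mathbb E\,P_n(\ell^+>t)+\frac C{n\xi}\Big(\frac1L+\frac{MB'\overline V}t\Big).
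$$
The left side vanishes for $t\ge6ML$. Integrating over $B'\le t\le6ML$ gives
$$
\mathbb E\,P_0(\ell^--B')_+\le(1+\xi)\,\mathbb E\,P_n(\ell^+-B')_++C\mathcal D .
$$
By separating the cases $\ell\le B'/2$ and $\ell>B'/2$, we see that
$$
\big|(\ell^\pm-B')_+-(\ell-B')_+\big|\le C\xi\{(\ell-2)_++G\}.
$$
With (11) and (12), this yields
$$
\mathbb E\,P_0(\ell-B')_+\le\mathbb E\,P_n(\ell-B')_++C\xi\big(\mathcal K+b+\mathbb E\,P_n(\ell-2)_+\big)+C\mathcal D.\tag{14}
$$

**Step 4: small losses and conclusion.** Let $g=\min(\ell,B')$ and $\lambda=\xi/B'$. We claim that $\phi(\lambda g)\le\lambda\xi\phi(g)$. For $g\le0$, this follows from the power series of $\phi$. For $0\le g\le B'$, it follows from $y^2/(2+y)\le\phi(y)\le y^2/2$, valid for $y\ge0$. Since $\phi(g)\le\phi(\ell)$, (11) gives
$$
\ln P_0e^{-\lambda g}\le-\lambda P_0g+\lambda\xi P_0\ell .
$$
Lemma 1 with $\psi=e^{-\lambda g}/P_0e^{-\lambda g}$ then gives $\mathbb E\,P_0g\le\mathbb E\,P_ng+\xi\mathcal K+C\mathcal D$. Adding (14) and using (11), we find absolute constants $C_2,C_3$ such that
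$$
\mathcal K\le(1+C_2\xi)(\mathcal E+C_3\mathcal D)+C_2\xi(\mathcal K+b).
$$

Choose $m$ attaining the minimum in $\mathcal R$. By Lemma 3 and Step 1,
$$
\mathcal E\le\mathcal R-\mathbb E\,\mathbf{pen}(\widehat m)+(3\Lambda V_m+4)/n .
$$
Take $\xi=c_0\eta$ for a small absolute constant $c_0$. If $\kappa$ is large enough in terms of $c_0$, the condition on the penalty gives $\mathcal E+C_3\mathcal D\le(1+\xi)\mathcal R$. Since $b\le\mathcal R$,
$$
(1-C_2\xi)\,\mathcal K\le(1+\xi+3C_2\xi)\,\mathcal R .
$$
For $c_0$ small enough, this gives $\mathcal K\le(1+\eta)\mathcal R$. Finally, $\widetilde P\le\widehat P^\circ$ implies $\mathbb E\,\mathbf{KL}(P_0,\widehat P^\circ)\le\mathcal K$. ∎
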